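\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}

\begin{document}

\title{\bf Minimax Limits of Robust Semiparametric Inference for Sparse Additive Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Corrected BART posteriors for a mean under missing at random are known to be valid when the errors of two pilot estimators have product $o(n^{-1/2})$. We determine how far this condition can be weakened. The outcome regression is a sum of finitely many H\"older functions, each depending on a few unknown coordinates among $p$. Errors are Gaussian with known variance, overlap holds, and the covariate law is arbitrary. The propensity score is known only to be uniformly within $r_n$ of a pilot. Let $s$ be the smallest ratio of smoothness to dimension among the components. For $\log p\lesssim n^{1/(2s+1)}$, we find the minimax rate up to factors $n^{o(1)}$. The cost of selecting the coordinates is governed by a testing rate rather than an estimation rate. If $s<1/2$, the product condition has the optimal exponent at the upper end of this range of $p$. When $\log p$ is polynomially smaller, the condition can be relaxed by a power of $n$. For $1/4<s<1/2$, the propensity accuracy needed for $\sqrt n$-inference jumps as $p$ increases. The upper bound is attained by a new, computationally impractical, outcome pilot. With this pilot and any consistent outcome posterior, the corrected posterior satisfies a Bernstein--von Mises theorem strictly inside the region where $\sqrt n$-inference is possible.
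\end{abstract}

\section{Introduction}

Bayesian additive regression trees (BART) are often used to estimate means and treatment effects when there are many covariates and few of them matter. Breunig, Liu and Yu (2025), henceforth BLY, gave this practice a foundation that needs no Donsker condition. Their procedure, RoBART, corrects each posterior draw so that the posterior is centered at the cross-fitted augmented inverse-probability-weighted (AIPW) estimator. Their Bernstein--von Mises (BvM) theorem for BART requires
\begin{equation}\label{product}
\sqrt n\,\varepsilon_n r_n\to0,\qquad \varepsilon_n=n^{-s/(2s+1)}\sqrt{\log n}.
\end{equation}
Here $r_n$ is the supremum-norm error of the propensity pilot. The index is $s=\alpha/q$ when the outcome regression is $\alpha$-H\"older in $q$ unknown coordinates, and $\log p\lesssim n^{1/(2s+1)}$.

That theorem treats the two nuisance functions differently. The outcome regression is smooth and sparse, but the propensity score enters only through the accuracy of its pilot. Product rates are optimal when neither nuisance has structure, and they can be beaten when the relevant coordinates are known. Neither fact says whether \eqref{product} is needed in the setting of BLY.

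We answer this question by finding the minimax rate. Put $L=\log(np)$ and
\begin{equation}\label{rate}
\rho_n=\Big(\frac{\sqrt L}{n}\Big)^{\frac{2s}{4s+1}},\qquad
\Delta_n=r_n n^{-(s\wedge 1/2)}+r_n\rho_n\Big(1\wedge\frac{\rho_n}{r_n}\Big)^{1\wedge 4s}.
\end{equation}
Under overlap, with unit-variance Gaussian errors and $p$ in the range above, the minimax rate is $n^{-1/2}+\Delta_n$ up to factors $n^{o(1)}$. The first term of $\Delta_n$ remains when the relevant coordinates are known. The second is the cost of finding them. It involves the rate $\rho_n$ at which a signal can be detected in one of $p$ channels, which reaches the estimation rate only when $\log p$ is of order $n^{1/(2s+1)}$.

This gives an exact exponent for $\sqrt n$-inference (Corollary \ref{cor:boundary}). For an additive model with Lipschitz pairwise interactions, \eqref{product} asks for $r_n=o(n^{-1/4})$. In fact any polynomial rate suffices when $\log p\le n^{\lambda}$ with $\lambda<1/2$. For Lipschitz functions of three coordinates, \eqref{product} asks for roughly $n^{-3/10}$. The necessary and sufficient exponent is $1/6$ until $\log p$ reaches $n^{1/4}$. There it jumps to $1/4$, and it then rises continuously to $3/10$.

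The upper bound needs only a change of the outcome pilot. Two obstacles arise in constructing it. First, least squares can extrapolate badly under an arbitrary covariate law. We show that deleting a few evaluation points repairs this for exponentially many linear spaces at once. Second, the outcomes cannot always identify the relevant coordinates well enough. We therefore use the missingness indicators to search for the spaces along which the propensity pilot is wrong. A greedy search could need polynomially many rounds of fresh data. We give a search that ends after a bounded number of rounds.

\textit{Related literature.} Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2024) prove that product rates are optimal when both nuisances are known only through their errors. Bonvini et al.\ (2024) study a hybrid model in which smoothness is imposed on regressions on the pilots. Gu et al.\ (2026) obtain the bound $n^{-1/2}+\delta^{\rm appr}+(\delta^{\rm stoc})^2$ in terms of the approximation and stochastic errors of an outcome learner. With a sieve of dimension $k$ this gives $k^{-s}+k/n\gtrsim n^{-s/(s+1)}$, which does not decrease with $r_n$. Gu (2026) and Hu and Simchi-Levi (2026) refine that analysis in the partial linear model. Their bounds are also expressed through the errors of the learners, whereas $\rho_n$ is generally smaller than any estimation error. Balancing weights (Hirshberg and Wager, 2021) pay for the complexity of the outcome class, without the factor $r_n$.

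For a known basis and a regular design, an upper bound close to $r_nn^{-s}$ comes from higher-order influence functions (Robins et al., 2008; Liu et al., 2017); see also Newey and Robins (2018). Wang and Shah (2024) and Liu, Wang and Wang (2023) weaken product conditions in sparse parametric models. To our knowledge, the second term of \eqref{rate}, the matching estimator and the resulting boundary are new. We credit the sources of individual techniques where they are used.

\textit{Organization.} Section \ref{sec:setup} gives the model and the procedure. Section \ref{sec:minimax} states the minimax bounds, and Section \ref{sec:bvm} states the BvM theorem and the boundary. Appendix \ref{app:main} proves these results from the lemmas in Appendix \ref{app:lemmas}.

\textit{Notation.} We write $a\lesssim b$ if $a\le Cb$, and $a\preceq b$ if $a\le C(\log n)^Cb$, for all large $n$. Constants may depend on the fixed model and tuning parameters, but not on $n$, $p$, $r_n$ or the data law. We put $\ell=\log n$ and denote the empirical measure by $\mathbb P_n$. Stochastic orders hold along every sequence of laws in the model.

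\section{Setup and Implementation}\label{sec:setup}

\subsection{The Model Setup}

The data are $n$ independent copies of $Z=(RY,R,X)$, with $R\in\{0,1\}$ and $X\in[0,1]^p$. Let $\mu_0$ be the law of $X$, and put $\pi_0(x)=P_0(R=1\mid X=x)$ and $m_0(x)=\mathbb E_0[Y\mid R=1,X=x]$. The target is $\chi_0=\int m_0\,d\mu_0$, which is the mean of $Y$ under missing at random. Its efficient influence function is
\[
\widetilde\chi_0(Z)=m_0(X)+\frac{R}{\pi_0(X)}\{Y-m_0(X)\}-\chi_0,
\]
with variance $v_0$.

Fix $B>0$, exponents $\alpha_1,\dots,\alpha_{T_0}>0$ and positive integers $q_1,\dots,q_{T_0}$. For $p\ge\max_hq_h$, let $\mathcal F$ consist of the functions
\[
m(x)=\sum_{h=1}^{T_0}g_h(x_{S_h}),\qquad |S_h|=q_h,\qquad \|g_h\|_{C^{\alpha_h}}\le B,
\]
where the sets $S_h\subset\{1,\dots,p\}$ are arbitrary and $C^\alpha$ is the usual H\"older space. Put $s=\min_h\alpha_h/q_h$. The sparse and additive classes of BLY correspond to $\alpha_h\le1$.

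\begin{assumption}[Outcome Model]\label{as:model}
Given $R=1$ and $X=x$, the outcome is $N(m_0(x),1)$ with $m_0\in\mathcal F$. The law $\mu_0$ is arbitrary, and $\log p\lesssim n^{1/(2s+1)}$.
\end{assumption}

\begin{assumption}[Propensity Pilot]\label{as:pi}
A function $\widehat\pi$ is given. Both $\pi_0$ and $\widehat\pi$ take values in $[c_0,1]$ for a fixed $c_0\in(0,1/4]$, and $\|\widehat\pi-\pi_0\|_\infty\le r_n$, where $r_n\in[1/n,1]$.
\end{assumption}

Let $\mathcal P_n(\widehat\pi)$ be the set of laws satisfying both assumptions.

\begin{assumption}[Preliminary Outcome Pilot]\label{as:pre}
An estimator $\widetilde m$, computed from a fixed fraction of the sample, satisfies $\|\widetilde m-m_0\|_{2,\mu_0}=O_{P_0}(\varepsilon_n)$.
\end{assumption}

BLY make the same requirement of their outcome pilot, and it does not restrict the model. Indeed, $\mathcal F$ has a supremum-norm $\varepsilon$-net $\mathcal N$ with $\log|\mathcal N|\lesssim\varepsilon^{-1/s}+\log p$. Least squares over a finite, uniformly bounded class has squared risk at most a constant times $\varepsilon^2+n^{-1}\log|\mathcal N|$ (see, e.g., Barron, Birg\'e and Massart, 1999). Applying it to the complete cases with $\varepsilon=n^{-s/(2s+1)}$, and using overlap, gives Assumption \ref{as:pre} uniformly over $\mathcal P_n(\widehat\pi)$.

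\subsection{Motivation of the Calibrated Pilot}

Put
\[
U=1-\frac{R}{\widehat\pi(X)},\qquad \delta(x)=\mathbb E_0[U\mid X=x],\qquad\text{so that}\quad\|\delta\|_\infty\le r_n/c_0.
\]
The AIPW estimator with outcome pilot $\widehat m$ has bias $\int\delta\,(\widehat m-m_0)\,d\mu_0$. Condition \eqref{product} comes from bounding this integral by a product of norms. However, the pilot only has to be consistent and to have an error that is nearly orthogonal to $\delta$.

Resolving $m_0$ into $k$ cells leaves an error of size $k^{-s}$. Among $e^{L}$ candidate spaces of dimension $k$, a component of unknown direction can be detected once its norm exceeds
\[
\rho(k)=(kL)^{1/4}n^{-1/2}.
\]
The two quantities agree at $k_*=(n^2/L)^{1/(4s+1)}$, where both equal $\rho_n$. At resolutions $k\le k_*$, the outcomes reveal a suitable space. At finer resolutions they do not, but the variables $U_i$ reveal every space on which $\delta$ has a projection larger than $\rho(k)$. The bias that escapes both searches is
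\begin{equation}\label{sup}
\sup_{k\ge k_*}k^{-s}\min\{r_n,\rho(k)\}=r_n\rho_n\Big(1\wedge\frac{\rho_n}{r_n}\Big)^{1\wedge4s}.
\end{equation}
To check this identity, write $k=k_*w$ and maximize $\rho_nw^{-s}\min\{r_n,\rho_nw^{1/4}\}$ over $w\ge1$. The maximum is at $w=(r_n/\rho_n)^4$ if $r_n>\rho_n$ and $s<1/4$, and at $w=1$ otherwise.

\subsection{Cross-fitted Procedure with the Calibrated Pilot}

Fix $0<\eta<2s/(2s+1)$, and put $J=1+\lceil6/\eta\rceil$ and $K=J+3$. Split the sample into $K$ folds of size $N=n/K$, taken to be an integer. To construct the pilot on one fold, call that fold $I_0$ and label the others $I_1,\dots,I_J,I_{\rm tr},I_{\rm pre}$. Compute $\widetilde m$ on $I_{\rm pre}$.

\textit{The dictionary.} Fix an integer $\bar q\ge\max_h\{T_0,q_h,\alpha_h\}$. For $1\le|S|\le\bar q$ and $0\le l\le\log_2n$, consider the functions of $x_S$ that are polynomials of degree less than $\bar q$ on each dyadic cube of side $2^{-l}$. A dictionary space $V_j$ is the sum of ${\rm span}(\widetilde m)$ and at most $\bar q$ such spaces. Let $d_j$ be the least power of two that is at least $\max\{\dim V_j,L\}$, and let $\mathbb J$ index the spaces with $d_j\le n$. Then $\log|\mathbb J|\lesssim L$. A \emph{level} is a power of two in $[L,n]$. By Taylor's theorem, for every level $k$ there is an index $j(k)$ with
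\begin{equation}\label{approx}
d_{j(k)}\le k,\qquad \inf_{f\in V_{j(k)}}\|m_0-\widetilde m-f\|_\infty\lesssim k^{-s}.
\end{equation}
For $\cJ\subset\mathbb J$, put $V_\cJ=\sum_{j\in\cJ}V_j$ and $d(\cJ)=\sum_{j\in\cJ}d_j$. For $u>0$, define the cost
\[
c_u(\cJ)=\frac1n\sum_{j\in\cJ}\big(\sqrt{d_jL}+u^2d_j\big).
\]

\textit{Trimmed least squares.} Let $O=\{i\in I_{\rm tr}:R_i=1\}$, and equip $\mathbb R^O$ with the inner product $\langle y,y'\rangle_O=N^{-1}\sum_{i\in O}y_iy_i'$. A function defines a vector in $\mathbb R^O$ through its values at the $X_i$. Let $P_V$ be the orthogonal projection onto the image of a linear space $V$.

Let $Q$ put mass $1/N$ at $X_i$ for each $i\in I_0\cup\dots\cup I_J$. Let $E_V\subset{\rm supp}\,Q$ be a set of least $Q$-mass such that
\begin{equation}\label{trim}
\int_{E_V^c}f^2\,dQ\le\ell\,\|f\|_O^2\qquad\text{for all }f\in V.
\end{equation}
Ties are broken lexicographically, so $E_V$ depends on these folds only through $Q$. Define $\cS_V:\mathbb R^O\to L^2(Q)$ by $\cS_Vy=f\,1_{E_V^c}$, where $f\in V$ agrees with $P_Vy$ on $O$. By \eqref{trim}, this is a well-defined linear map with $\cS_V=\cS_VP_V$ and $\|\cS_V\|\le\sqrt\ell$. We write $P_\cJ$ and $\cS_\cJ$ when $V=V_\cJ$; both are zero when $\cJ=\emptyset$.

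\textit{The search statistic.} Suppose a linear map $\cT_t:\mathbb R^O\to L^2(Q)$ is given. For $\cK'\subset\cK\subset\mathbb J$, define $\phi(x)\in\mathbb R^O$ by
\begin{equation}\label{phi}
\big[(\cS_\cK-\cT_t)(P_\cK-P_{\cK'})y\big](x)=\langle\phi(x),y\rangle_O,
\end{equation}
and put
\[
\widehat D_t(\cK',\cK)^2=\Big[N^{-2}\sum_{i\ne i'\in I_t}U_iU_{i'}\langle\phi(X_i),\phi(X_{i'})\rangle_O\Big]_+ .
\]
Given $\cJ$, group its members by the value of $d_j$ and order the groups by nondecreasing cardinality. Let $\cJ_{[g]}$ be the union of the first $g$ groups. Set
\[
\widehat D_t(\cJ)^2=\sum_g\widehat D_t(\cJ_{[g-1]},\cJ_{[g]})^2,\qquad \widehat D_t(\emptyset)=0.
\]
This statistic estimates the squared bias that $\cT_t$ leaves on the unit ball of $V_\cJ$.

\begin{algorithm}[Calibrated Pilot on $I_0$]\label{alg}
\leavevmode
\begin{enumerate}
\item[(a)] Draw independent standard normals $\xi_i$, and put $y^\pm_i=Y_i-\widetilde m(X_i)\pm\xi_i$ for $i\in O$.
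\item[(b)] For each level $k\le n^{1-\eta}$, let $\widehat j_k$ minimize
\[
\|(I-P_{V_j})y^+\|_O^2+\frac{2\,{\rm rank}(P_{V_j})}{N}+\ell\rho(d_j)^2
\]
over $j$ with $d_j\le k$. Put $\cK_k=\{\widehat j_{k'}:k'\le k\}$, which is empty for $k<L$. Let $\widehat\cK$ be the largest of these sets.
\item[(c)] For each power of two $u\in[1/n,1]$, make the following run. Start with $\cT_1=0$. In round $t=1,\dots,J$, let $\cJ_t$ maximize
\[
\widehat D_t(\cJ)^2-2^tn^\eta c_u(\cJ)\qquad\text{over }\cJ\subset\mathbb J.
\]
If $\cJ_t=\emptyset$, stop and return $\cT_t$. Otherwise put $\cT_{t+1}=\cS_{\cJ_t}+\cT_t(I-P_{\cJ_t})$. The run \emph{succeeds} if it returns a map of rank at most $n^{1-\eta/2}$. Let $\cT_*$ be the map returned by the successful run with smallest $u$, or zero if no run succeeds.
\item[(d)] Output $\widehat m=\widetilde m+\cT y^-$, where
\[
\cT=\sum_{k\le n^{1-\eta}}\cS_{\cK_k}(P_{\cK_k}-P_{\cK_{k/2}})+\cT_*(I-P_{\widehat\cK})
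\]
and the sum is over levels.
\end{enumerate}
\end{algorithm}

Step (a) is the Gaussian splitting device studied by Rasines and Young (2023). Step (c) is related to matching pursuit (Mallat and Zhang, 1993) and multicalibration (H\'ebert-Johnson et al., 2018), but each round adds many spaces and uses a second-order test. Apart from $\widetilde m$, the algorithm needs only $\eta$ and $\bar q$. It uses neither $r_n$ nor the value of $s$.

Let each fold $I$ take the role of $I_0$ once, and define
\[
\widehat\chi^I=\frac1N\sum_{i\in I}\Big[\widehat m(X_i)+\frac{R_i}{\widehat\pi(X_i)}\{Y_i-\widehat m(X_i)\}\Big],\qquad \widehat\chi=\frac1K\sum_I\widehat\chi^I .
\]
On each fold, independently, draw $m$ from the outcome posterior of that fold and draw uniform Dirichlet weights $(W_i)_{i\in I}$. The corrected draw of BLY, in the form they derive for it, is
\begin{equation}\label{draw}
\check\chi^I=\widehat\chi^I+\sum_{i\in I}\Big(W_i-\frac1N\Big)\Big[m(X_i)+\frac{R_i}{\widehat\pi(X_i)}\{Y_i-m(X_i)\}\Big].
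\end{equation}
We put $\check\chi=K^{-1}\sum_I\check\chi^I$. Its posterior mean is $\widehat\chi$.

\section{Minimax Bounds}\label{sec:minimax}

We begin with the lower bound, which applies to every procedure.

\begin{theorem}\label{thm:lower}
Let $\widehat\pi\equiv1/2$, let $r_n\in[1/n,1]$, and let $\log p\lesssim n^{1/(2s+1)}$. For every $\epsilon>0$ there is $c>0$ such that, for all large $n$,
\[
\inf_{T_n}\sup_{P_0\in\mathcal P_n(\widehat\pi)}P_0\big(|T_n-\chi_0|\ge c\,(n^{-1/2}+n^{-\epsilon}\Delta_n)\big)\ge\frac14,
\]
where the infimum is over all estimators. The bound still holds if $\mu_0$ is required to have a density with values in $[1/4,2]$.
\end{theorem}

The calibrated pilot attains this bound for every propensity pilot and every covariate law.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:model}--\ref{as:pre} hold, and let $0<\eta<2s/(2s+1)$. Then
\[
\widehat\chi=\chi_0+\mathbb P_n\widetilde\chi_0+O_{P_0}(n^{2\eta}\Delta_n)+o_{P_0}(n^{-1/2}).
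\]
\end{theorem}

Since $\epsilon$ and $\eta$ are arbitrarily small, the minimax rate in probability, for the least favorable $\widehat\pi$, is $n^{o(1)}(n^{-1/2}+\Delta_n)$.

\begin{remark}[The Largest Admissible Dimension]
Suppose $\log p\sim n^{1/(2s+1)}$, in the sense of equal orders, and $r_n\le n^{-s/(2s+1)}$. Step 3 of the proof of Theorem \ref{thm:lower}, with $k$ of order $n^{1/(2s+1)}$, gives the lower bound $c\,r_nn^{-s/(2s+1)}$ without the factor $n^{-\epsilon}$. For $s<1/2$, condition \eqref{product} is then unimprovable up to $\sqrt{\log n}$.
\end{remark}

\begin{remark}[Estimated Propensity Pilots]
The proof of Theorem \ref{thm:upper} conditions on $I_{\rm pre}$. The pilot $\widehat\pi$ may therefore be fitted on that fold, provided that $\|\widehat\pi-\pi_0\|_\infty=O_{P_0}(r_n)$ and $\|1/\widehat\pi\|_\infty=O_{P_0}(1)$. Theorem \ref{thm:lower} concerns guarantees that use only this information. It does not cover procedures that exploit further structure of $\pi_0$.
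\end{remark}

\section{A BvM Theorem up to the Minimax Boundary}\label{sec:bvm}

The outcome posterior affects only the spread of \eqref{draw}, so it needs no rate.

\begin{assumption}[Posterior Consistency]\label{as:post}
For each fold $I$ and each $\epsilon>0$, the posterior probability that $N^{-1}\sum_{i\in I}(m-m_0)^2(X_i)>\epsilon$ tends to zero in $P_0$-probability.
\end{assumption}

For their BART prior and under their assumptions, BLY show that the posterior concentrates on a uniformly bounded set that shrinks to $m_0$ in $L^2(\mu_0)$ and has supremum-norm entropy $o(n)$. The uniform law of large numbers then gives Assumption \ref{as:post}. Below, $d_{BL}$ is the bounded Lipschitz distance, and $\mathcal L_\Pi$ is the law given the data and the variables $\xi_i$.

\begin{theorem}\label{thm:bvm}
Let Assumptions \ref{as:model}--\ref{as:post} hold, let $0<\eta<2s/(2s+1)$, and suppose that $n^{1/2+2\eta}\Delta_n\to0$. Then $\widehat\chi=\chi_0+\mathbb P_n\widetilde\chi_0+o_{P_0}(n^{-1/2})$ and
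\[
d_{BL}\Big(\mathcal L_\Pi\big(\sqrt n(\check\chi-\widehat\chi)\big),N(0,v_0)\Big)\to_{P_0}0 .
\]
In particular, equal-tailed credible intervals have asymptotically nominal coverage.
\end{theorem}

Combining the three theorems gives the boundary for $\sqrt n$-inference.

\begin{corollary}\label{cor:boundary}
Let $r_n=n^{-\tau}$ with $0<\tau\le1$. Let $\log p=n^{\lambda+o(1)}\lesssim n^{1/(2s+1)}$ with $\lambda\ge0$. Suppose that $\kappa=(2-\lambda)s/(4s+1)$ differs from $1/4$, and put
\[
\tau^*=\begin{cases}(1/2-s)_+&\text{if }\kappa>1/4,\\ 1/2-\min\{s,\kappa\}&\text{if }\kappa<1/4.\end{cases}
\]
\begin{enumerate}
\item[(i)] If $\tau>\tau^*$ and Assumptions \ref{as:model}--\ref{as:post} hold, the conclusions of Theorem \ref{thm:bvm} hold for all sufficiently small $\eta$.
\item[(ii)] If $\tau<\tau^*$, no estimator is $\sqrt n$-consistent uniformly over $\mathcal P_n(1/2)$.
\end{enumerate}
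\end{corollary}

Condition \eqref{product} corresponds to $\tau>1/(4s+2)$. This threshold equals $\tau^*$ only if $s<1/2$ and $\lambda=1/(2s+1)$. Table \ref{tab} compares the two for Lipschitz components.

\begin{table}[ht]
\centering
\caption{Required propensity exponent for Lipschitz components of dimension $q$.}\label{tab}
\medskip
\begin{tabular}{ccll}
\toprule
$q$ & Condition \eqref{product} & $\tau^*$ & Range of $\lambda$\\
\midrule
2 & $1/4$ & $0$ & $0\le\lambda<1/2$\\
\midrule
3 & $3/10$ & $1/6$ & $0\le\lambda<1/4$\\
 & & $(3+2\lambda)/14$ & $1/4<\lambda\le3/5$\\
\midrule
5 & $5/14$ & $3/10$ & $0\le\lambda\le1/5$\\
 & & $(5+2\lambda)/18$ & $1/5\le\lambda\le5/7$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[The Jump]
Let $1/4<s<1/2$. The second term of $\Delta_n$ is then $\rho_n\min\{r_n,\rho_n\}$. While $\rho_n$ is polynomially below $n^{-1/4}$, this term is negligible however poor the propensity pilot is. Once $\rho_n$ exceeds $n^{-1/4}$, it is negligible only if $r_n\rho_n=o(n^{-1/2})$. Hence $\tau^*$ jumps from $1/2-s$ to $1/4$ at $\lambda=1-1/(4s)$.
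\end{remark}

\section{Conclusion}

For sparse additive regressions with a black-box propensity pilot, the product condition has the right exponent only at the largest admissible dimension. Elsewhere a different outcome pilot gives valid corrected posteriors under weaker conditions, and the lower bound shows how much weaker they can be.

The results determine exponents, and they leave the boundary cases $\tau=\tau^*$ and $\kappa=1/4$ open. Algorithm \ref{alg} uses the known Gaussian error law and searches over exponentially many sets, so it establishes attainability rather than a practical method. We make no claim that the BART posterior mean, used as the pilot, attains the same boundary.

\appendix

\section{Proofs of Main Results}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose a component $(\alpha,q)$ with $\alpha/q=s$, and set the other components to zero. Fix a nonzero smooth function $\psi$ supported in $(0,1)^q$, with $|\psi|\le1$, that is odd under $u_1\mapsto1-u_1$. Write $\|\psi\|$ for its $L^2$ norm.

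If $k$ is the $q$th power of an integer, divide $[0,1]^q$ into $k$ congruent cubes $A$, and let $\psi_A$ be the rescaled copy of $\psi$ on $A$. For $|S|=q$ and $|\sigma_A|\le1$, the function $a\sum_A\sigma_A\psi_A(x_S)$ belongs to $\mathcal F$ whenever $a\le ck^{-s}$ with $c$ small.

We use the parametrization of Robins et al.\ (2009). Let $\varphi$ be the standard normal density. Take a probability density $w$, a function $m\in\mathcal F$, and a function $g$ with $\|g\|_\infty\le r_n/2$ and $\int wg=0$. Consider the law with density
\begin{equation}\label{law}
\tfrac12w(x)\{1+g(x)\}\ \text{ on }\{R=0\},\qquad \tfrac12w(x)\varphi(y-m(x))\ \text{ on }\{R=1\}.
\end{equation}
Its covariate density is $w(1+g/2)$ and its propensity score is $1/(2+g)$, so it belongs to $\mathcal P_n(1/2)$. Its target is $\int wm(1+g/2)$. We always take $1/2\le w\le3/2$, which keeps the covariate density in $[1/4,2]$.

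\textit{Step 1: the parametric term.} Take $w=1$, $g=0$ and $m=\pm c/\sqrt n$. For small $c$, the two laws of the sample are at total variation distance at most $1/2$. Every estimator therefore errs by at least $c/\sqrt n$ with probability at least $1/4$ under one of them.

\textit{Step 2: the term $r_nn^{-s}$.} We match moments of the cell masses, as Zeng et al.\ (2024) and Aronow and Lopatto (2026) do in related problems. Fix $S$, $\epsilon'>0$ and an integer $D\geq 2$ with $\epsilon'D>1$. Take an even $q$th power $k$ of order $n^{1+\epsilon'}$, and put $a=ck^{-s}$ and $b=r_n/2$. By linear independence of monomials, there is a function $\theta:[1/2,3/2]\to[-1,1]$ with
\[
\int v\theta(v)\,dv=\vartheta>0,\qquad \int v^j\theta(v)\,dv=0\quad(2\le j\le D).
\]

Arrange the cubes in pairs $(A,A')$. Independently for each pair, draw $v$ uniformly from $[1/2,3/2]$, and then draw signs $(\sigma,\varsigma)$ with probabilities $\{1\pm\sigma\varsigma\theta(v)\}/4$. The choice of $\pm$ defines two priors. On $A$, put $(w,m,g)=(v,a\sigma\psi_A,b\varsigma\psi_A)$. On $A'$, put $(w,m,g)=(2-v,0,0)$. Then
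\[
\chi_0=\frac{ab\|\psi\|^2}{2k}\sum_{\rm pairs}v\sigma\varsigma=\pm\frac{ab\|\psi\|^2\vartheta}{4}\{1+o_P(1)\}.
\]

Each pair has probability $2/k$ for all parameter values. Given the allocation of observations to pairs, the pairs are independent under both mixtures. The likelihood of $j$ observations in one pair is a polynomial of degree at most $j$ in $v$, and it is affine in each sign. Its coefficient of $\sigma\varsigma$ is divisible by $v^2$, because that coefficient vanishes unless $A$ contains both an observed and a missing outcome. The two mixtures therefore agree on every pair with at most $D$ observations.

Their total variation distance is thus at most $k(2n/k)^{D+1}\lesssim n^{1-\epsilon'D}\to0$. Every estimator errs by a constant multiple of $r_nn^{-s(1+\epsilon')}$ with probability at least $1/2-o(1)$ under one of the mixtures.

\textit{Step 3: the selection term.} We use a multichannel mixture in the manner of Ingster and Lepski (2003). Take $M=\lfloor p/q\rfloor$ disjoint blocks of $q$ coordinates. Put $L_0=\log(eM)$ and $\rho_0(k)=(kL_0)^{1/4}n^{-1/2}$. For a $q$th power $k\le n$, let
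\[
a=c\min\{k^{-s},\rho_0(k)\},\qquad b=c\min\{r_n,\rho_0(k)\}.
\]
Draw a block $S$ uniformly, and draw independent uniform signs $\sigma_A$. In \eqref{law}, take $w=1$, $m=ah$ and $g=\pm bh$, where $h=\sum_A\sigma_A\psi_A(x_S)$. Then $\chi_0=\pm ab\|\psi\|^2/2$.

Define
\[
\varphi_\pm(y,u)=\tfrac12\{\varphi(y-a\psi(u))\pm\varphi(y+a\psi(u))\},\qquad \bar\varphi(y)=\int\varphi_+(y,u)\,du .
\]
Since $\psi$ is odd, $\bar\varphi$ is the density of $Y$ given $R=1$ for every $(S,\sigma)$. Let $\bar P$ be the law under which $X$ is uniform, $R$ is an independent fair coin, and the observed outcome has density $\bar\varphi$ independently of $X$.

Fix the sign $\pm$, and let $\Lambda,\Lambda'$ be the one-observation likelihood ratios of $(S,\sigma)$ and $(S',\sigma')$ with respect to $\bar P$. If $S\ne S'$, independence of the blocks gives $\int\Lambda\Lambda'\,d\bar P=1$. If $S=S'$, the terms in $\varphi_+\varphi_-$ vanish by parity in $y$, and
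\[
\int\Lambda\Lambda'\,d\bar P=1+\theta_0+\frac{\theta_1}{k}\sum_A\sigma_A\sigma_A',
\]
where
\[
\theta_0=\frac12\iint\frac{(\varphi_+-\bar\varphi)^2}{\bar\varphi},\qquad
\theta_1=\frac12\iint\frac{\varphi_-^2}{\bar\varphi}+\frac{b^2\|\psi\|^2}{2}.
\]

We have $\bar\varphi\ge e^{-a^2/2}\varphi$, and direct integration gives
\[
\int\frac{\varphi_-^2}{\varphi}\,dy=\sinh(a^2\psi^2),\qquad \int\frac{(\varphi_+-\varphi)^2}{\varphi}\,dy=\cosh(a^2\psi^2)-1.
\]
Also $\int(\varphi_+-\bar\varphi)^2du\le\int(\varphi_+-\varphi)^2du$ for each $y$. Hence $\theta_0\lesssim a^4$ and $\theta_1\lesssim a^2+b^2$. Because $k\le n$, the $\chi^2$ divergence of either mixture from $\bar P^n$ is at most
\[
\frac1M\Big\{\exp\Big(n\theta_0+\frac{n^2\theta_1^2}{2k}\Big)-1\Big\}\le\frac{(eM)^{Cc^4}-1}{M}\le eCc^4 .
\]
For small $c$ this is at most $1/4$, so the two mixtures are at total variation distance at most $1/2$. This gives the lower bound $ab\|\psi\|^2/2$ with probability at least $1/4$.

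Finally, $L\lesssim\ell L_0$. Rounding down to a $q$th power shows that $k^{-s}\min\{r_n,\rho(k)\}\preceq ab$ for every real $k\in[k_*,n]$. For $k>n$, that quantity is at most $r_nn^{-s}$. The theorem follows from \eqref{sup} and the three steps, with $s\epsilon'<\epsilon$.
\end{proof}

From here on we condition on $I_{\rm pre}$. We put $m'=m_0-\widetilde m$, let $r$ be the least power of two with $r\ge r_n$, and write
\[
\langle f,g\rangle_0=\frac1N\sum_{i\in I_0}f(X_i)g(X_i).
\]
Given all covariates and missingness indicators, $y^\pm=m'+e^\pm$, where $e^+$ and $e^-$ are independent $N(0,2I)$ vectors. The maps in Algorithm \ref{alg} satisfy, deterministically,
\begin{equation}\label{det}
\|\cT_t\|\le t\sqrt\ell,\qquad \|\cT\|\preceq1,\qquad {\rm rank}(\cT)\lesssim n^{1-\eta/2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
As $K$ is fixed, it suffices to treat $I_0$. We work on the events of Lemmas \ref{lem:trim}, \ref{lem:select} and \ref{lem:stat}, and on the event $\|m'\|_O+\|m'\|_{2,Q}\le\ell\varepsilon_n$. Their intersection has probability tending to one.

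\textit{Step 1: reduction to the bias of $\cT$.} We have
\begin{align*}
\widehat\chi^{I_0}-\chi_0-\frac1N\sum_{i\in I_0}\widetilde\chi_0(Z_i)
={}&\frac1N\sum_{i\in I_0}\Big(\frac{R_i}{\widehat\pi(X_i)}-\frac{R_i}{\pi_0(X_i)}\Big)\{Y_i-m_0(X_i)\}\\
&+\frac1N\sum_{i\in I_0}\{U_i-\delta(X_i)\}(\widehat m-m_0)(X_i)\\
&+\langle\delta,\cT e^-\rangle_0-\langle\delta,m'-\cT m'\rangle_0 .
\end{align*}
The first term is $O_{P_0}(r/\sqrt n)$. The map $\cT$ does not depend on $e^-$, so the third term is conditionally centered with variance $\preceq r^2/n$. Note that $r/\sqrt n\le2\Delta_n$.

By \eqref{det}, the conditional mean of $\|\cT e^-\|_{2,Q}^2$ is $\preceq n^{-\eta/2}$, and $\|m'-\cT m'\|_{2,Q}\preceq\varepsilon_n$. Thus $\|\widehat m-m_0\|_{2,Q}=o_{P_0}(1)$. The pilot $\widehat m$ uses only the covariates of $I_0$, so the second term is $o_{P_0}(n^{-1/2})$. It remains to prove that
\begin{equation}\label{goal}
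|\langle\delta,m'-\cT m'\rangle_0|\preceq n^\eta\Delta_n .
\end{equation}

\textit{Step 2: completing the chain.} Let $k_1$ be the level in Lemma \ref{lem:select}. For levels $k\ge k_1$, define
\[
\cK_k^\circ=\widehat\cK\cup\{j(k'):k_1<k'\le k\}.
\]
These sets are used only in the analysis. By Lemma \ref{lem:select} and \eqref{approx},
\begin{equation}\label{oracle}
d(\cK_k^\circ)\preceq k,\qquad c_r(\cK_k^\circ)\preceq\rho(k)^2+\frac{r^2k}{n},\qquad \|(I-P_{\cK_k^\circ})m'\|_O\preceq k^{-s}.
\end{equation}
Apply Lemma \ref{lem:chain}(ii) to the chain formed by the sets $\cK_k$ with $k\le n^{1-\eta}$, followed by the sets $\cK_k^\circ$ with $k>k_1$. The initial term and the first link contribute
\[
\preceq\varepsilon_n\sqrt{L/n}\preceq n^{-2s/(2s+1)}\le n^{-(s\wedge1/2)}.
\]
Every other link contributes $\preceq k^{1/2-s}n^{-1/2}$ for some $1\le k\le n$. The final residual $u$ has norm $\preceq n^{-s}$. Hence the map $\bar\cS$ of this chain satisfies
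\[
\|m'-\bar\cS m'\|_{1,Q}\preceq n^{-(s\wedge1/2)}.
\]

\textit{Step 3: the remaining bias.} For levels $k>k_1$, put $w_k=(P_{\cK_k^\circ}-P_{\cK_{k/2}^\circ})m'$. Then $\|w_k\|_O\preceq k^{-s}$ and $(I-P_{\widehat\cK})m'=\sum_kw_k+u$. Therefore
\[
m'-\cT m'=(m'-\bar\cS m')+\sum_{k>k_1}(\cS_{\cK_k^\circ}-\cT_*)w_k-\cT_*u .
\]
Lemma \ref{lem:stop} and \eqref{oracle} give
\[
|\langle\delta,m'-\cT m'\rangle_0|\preceq rn^{-(s\wedge1/2)}+\max_{k_1<k\le n}k^{-s}\min\Big\{r,\;n^{\eta/2}\Big(\rho(k)+r\sqrt{k/n}\Big)\Big\}.
\]
If $k_*\le n^{1-\eta}$, then $k_1$ is of order $k_*$, and the right side is $\lesssim n^{\eta/2}\Delta_n$ by \eqref{sup}. Otherwise $k_1$ is of order $n^{1-\eta}$, and the maximum is $\lesssim rn^{-s(1-\eta)}\lesssim n^\eta\Delta_n$. This proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bvm}]
The expansion of $\widehat\chi$ follows from Theorem \ref{thm:upper}. The rate condition also implies $r_n\to0$.

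On a fold $I$, the bracket in \eqref{draw} equals $\chi_0+a_i+b_i$, where $a_i=\widetilde\chi_0(Z_i)$ and
\[
b_i=\Big(\frac{R_i}{\widehat\pi(X_i)}-\frac{R_i}{\pi_0(X_i)}\Big)\{Y_i-m_0(X_i)\}+U_i\,(m-m_0)(X_i).
\]
Given $m$ and the data, $\sqrt N\sum_i(W_i-1/N)b_i$ is centered with variance at most $N^{-1}\sum_ib_i^2$. This tends to zero in posterior probability, by Assumption \ref{as:post} and $r_n\to0$.

Write $W_i=\mathsf e_i/(N\bar{\mathsf e})$ with independent standard exponentials $\mathsf e_i$, where bars denote fold averages. Then
\[
\sqrt N\sum_i\Big(W_i-\frac1N\Big)a_i=\frac1{\bar{\mathsf e}\sqrt N}\sum_i(\mathsf e_i-1)(a_i-\bar a).
\]
The $a_i$ have uniformly bounded fourth moments, and $1\le v_0\lesssim1$. By Lyapunov's theorem, the conditional law of this sum approaches $N(0,v_0)$ in probability. Averaging the $K$ independent draws gives the BvM statement. The same theorem gives $\sqrt{n/v_0}\,(\widehat\chi-\chi_0)\to N(0,1)$ in distribution, and the coverage statement follows.
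\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:boundary}]
We have $\rho_n=n^{-\kappa+o(1)}$ and $s/(2s+1)\le\kappa\le2s/(4s+1)$. The first term of $\Delta_n$ has exponent $\tau+(s\wedge1/2)$. The second term lies between $\rho_n\min\{r_n,\rho_n\}$ and $r_n\rho_n$.

If $\kappa>1/4$, then $s>1/4$. The second term is then at most $\rho_n^2$, which is polynomially smaller than $n^{-1/2}$, so the first term decides.

If $\kappa<1/4$, then $s<1/2$. The second term is polynomially smaller than $n^{-1/2}$ when $\tau>1/2-\kappa$, and polynomially larger when $\tau<1/2-\kappa$.

In both cases $\sqrt n\Delta_n$ decays polynomially for $\tau>\tau^*$ and grows polynomially for $\tau<\tau^*$. Now apply Theorems \ref{thm:bvm} and \ref{thm:lower}.
\end{proof}

\section{Useful Lemmas and Auxiliary Results}\label{app:lemmas}

We use two standard inequalities. The first is the relative Vapnik--Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class of sets of VC dimension at most $v\ge1$, it implies that, with probability at least $1-8e^{-x}$, every set $F$ in the class satisfies
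\begin{equation}\label{vc}
\max\{P(F)-2\mathbb P_n(F),\ \mathbb P_n(F)-2P(F)\}\lesssim\frac{v\log n+x}{n}.
\end{equation}
The second is the Hanson--Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1). If $\zeta$ has independent, centered, uniformly sub-Gaussian coordinates and $G$ is a fixed matrix, then with probability at least $1-2e^{-x}$,
\begin{equation}\label{hw}
|\zeta^\top G\zeta-\mathbb E\zeta^\top G\zeta|\lesssim\sqrt x\,\|G\|_F+x\|G\|.
\end{equation}

Whenever a bound is attached to a nonempty set $\cK\subset\mathbb J$, or to a pair $\cK'\subset\cK$, we take $x=AL|\cK|$. For a large constant $A$,
\begin{equation}\label{union}
\sum_{\cK\ne\emptyset}2^{|\cK|}e^{-AL|\cK|}=(1+2e^{-AL})^{|\mathbb J|}-1\le\frac1n .
\end{equation}
All such bounds therefore hold simultaneously with probability tending to one.

\subsection{Trimmed Least Squares}

The first lemma shows that few points are deleted. Its combination of a minimax argument with Gaussian rounding is borrowed from robust mean estimation (Steinhardt, Charikar and Valiant, 2018; Diakonikolas, Kane and Pensia, 2020).

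\begin{lemma}\label{lem:trim}
With probability tending to one, $Q(E_V)\preceq\{d(\cJ)\vee L\}/n$ for all $\cJ\subset\mathbb J$ and for both $V=V_\cJ$ and $V=V_\cJ+{\rm span}(m')$.
\end{lemma}

\begin{proof}
Let $Q_O$ put mass $1/N$ at $X_i$ for each $i\in O$. The sets $\{f>u\}$, with $f\in V$ and $u\in\mathbb R$, have VC dimension at most $\dim V+1$. Apply \eqref{vc} to the pooled covariates and to the training fold, taking $x=AL$ when $\cJ$ is empty. Use also $P_0(X\in F,R=1)\ge c_0\mu_0(F)$. Simultaneously for all the spaces $V$, this gives
\[
Q(|f|>u)\le C_1Q_O(|f|>u)+\beta\qquad(f\in V,\ u\ge0),
\]
where $\beta=C_1\ell\{d(\cJ)\vee L\}/n$. Integrating over $u^2\in(0,w)$ yields
\begin{equation}\label{cap}
\int(f^2\wedge w)\,dQ\le C_1\|f\|_O^2+\beta w\qquad(w\ge0).
\end{equation}
We may assume that $2\beta$ is less than the total mass of $Q$, since otherwise there is nothing to prove.

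Fix a basis of $V$ and a positive semidefinite matrix $\Sigma$ of trace one. Let $f$ have $N(0,\Sigma)$ coefficients, and put $\sigma^2(x)=\mathbb Ef(x)^2$. A standard normal $\xi$ satisfies $\mathbb E(\xi^2\wedge1)\ge1/2$, so $\mathbb E\{f(x)^2\wedge w\}\ge\{\sigma^2(x)\wedge w\}/2$. Taking expectations in \eqref{cap} gives
\[
\int(\sigma^2\wedge w)\,dQ\le2C_1\int\sigma^2\,dQ_O+2\beta w .
\]

Let $\mathcal W$ be the set of functions $\omega:{\rm supp}\,Q\to[0,1]$ with $\int(1-\omega)\,dQ=2\beta$. Choose $w\ge0$ and $\omega\in\mathcal W$ such that $\omega=0$ on $\{\sigma^2>w\}$ and $\omega=1$ on $\{\sigma^2<w\}$. Then $\sigma^2\wedge w=\omega\sigma^2+(1-\omega)w$, and hence
\[
\int\omega\sigma^2\,dQ-2C_1\int\sigma^2\,dQ_O\le0 .
\]
The left side is affine in each of $\omega$ and $\Sigma$, and both range over compact convex sets. By the minimax theorem, a single $\omega\in\mathcal W$ satisfies this inequality for all $\Sigma$.

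Put $E=\{\omega<1/2\}$. Then $Q(E)\le4\beta$. Taking $\Sigma$ of rank one gives $\int_{E^c}f^2\,dQ\le4C_1\|f\|_O^2$ for all $f\in V$. For large $n$ we have $4C_1\le\ell$, so $E$ satisfies \eqref{trim}.
\end{proof}

\begin{lemma}\label{lem:chain}
(i) If $V\subset V'$ and $y=P_Vy$, then
\[
\|(\cS_{V'}-\cS_V)y\|_{1,Q}\le2\sqrt{\ell\,Q(E_V\cup E_{V'})}\,\|y\|_O .
\]
(ii) Let $\emptyset=\cJ^0\subsetneq\cJ^1\subset\dots\subset\cJ^M$. Put $u_g=(I-P_{\cJ^g})m'$ and $\bar\cS=\sum_{g=1}^M\cS_{\cJ^g}(P_{\cJ^g}-P_{\cJ^{g-1}})$. On the event of Lemma \ref{lem:trim},
\[
\|m'-\bar\cS m'\|_{1,Q}\preceq\sqrt{\frac Ln}\,\|m'\|_{2,Q}+\sum_{g=1}^M\sqrt{\frac{d(\cJ^g)}{n}}\,\|u_{g-1}\|_O+\|u_M\|_O .
\]
\end{lemma}

\begin{proof}
(i) The same $f\in V$ fits $y$ exactly in both spaces. The difference is therefore supported on $E_V\cup E_{V'}$, and its $L^2(Q)$ norm is at most $2\sqrt\ell\|y\|_O$. Apply the Cauchy--Schwarz inequality.

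(ii) Let $\cS_g^+$ be the map for $V_{\cJ^g}+{\rm span}(m')$, and put $w_g=u_{g-1}-u_g$. Then $w_g=P_{\cJ^g}w_g$ and $\|w_g\|_O\le\|u_{g-1}\|_O$. Moreover,
\[
\cS_{g-1}^+u_{g-1}-\cS_g^+u_g-\cS_{\cJ^g}w_g=(\cS_{g-1}^+-\cS_g^+)u_{g-1}+(\cS_g^+-\cS_{\cJ^g})w_g .
\]
By (i), the right side has $L^1(Q)$ norm $\preceq\sqrt{d(\cJ^g)/n}\,\|u_{g-1}\|_O$. The left sides sum to $\cS_0^+m'-\cS_M^+u_M-\bar\cS m'$. Finally, $\cS_0^+m'$ equals $m'$ outside a set of $Q$-mass $\preceq L/n$, on which it is zero, and $\|\cS_M^+u_M\|_{1,Q}\preceq\|u_M\|_O$.
\end{proof}

\subsection{Selection from the Outcomes}

Assumption \ref{as:model} gives $k_*\gtrsim L$, and the restriction on $\eta$ gives $2L\le n^{1-\eta}$ for large $n$. Hence there is a level $k_1\le n^{1-\eta}$ of the same order as $k_*\wedge n^{1-\eta}$.

\begin{lemma}\label{lem:select}
With probability tending to one, every level $k\le n^{1-\eta}$ satisfies
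\[
\|(I-P_{\cK_k})m'\|_O\preceq(k\wedge k_1)^{-s},\qquad d(\cK_k)\preceq k\wedge k_1 .
\]
\end{lemma}

\begin{proof}
Write $P_j=P_{V_j}$ and $\beta_j=\|(I-P_j)m'\|_O$. After subtracting $\|e^+\|_O^2$, the criterion in step (b) equals
\[
\beta_j^2+\ell\rho(d_j)^2+2\langle e^+,(I-P_j)m'\rangle_O-\Big\{\|P_je^+\|_O^2-\frac{2\,{\rm rank}(P_j)}{N}\Big\}.
\]
By the Gaussian tail bound, \eqref{hw} and $L\le d_j$, the last two terms sum to at most $\beta_j^2/2+C\rho(d_j)^2$ in absolute value, simultaneously in $j$. For large $n$, the displayed quantity thus lies between $1/2$ and $3/2$ times $\beta_j^2+\ell\rho(d_j)^2$.

Compare $\widehat j_k$ with $j(k\wedge k_1)$, and use $\rho(k')\lesssim k'^{-s}$ for $k'\lesssim k_*$. This gives
\[
\beta_{\widehat j_k}^2+\rho(d_{\widehat j_k})^2\preceq(k\wedge k_1)^{-2s},
\]
and the first claim follows. If $k>k_1$ and $k_*\le n^{1-\eta}$, the right side is of order $\rho(k_1)^2$, so $d_{\widehat j_k}\preceq k_1$. In all other cases $d_{\widehat j_k}\le k\lesssim k\wedge k_1$. Summing over the $O(\ell)$ levels gives the second claim.
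\end{proof}

\subsection{Selection from the Missingness Indicators}

For a given run and round, define $z_t(\cJ)\in\mathbb R^O$ and $D_t(\cJ)$ by
\[
\langle z_t(\cJ),y\rangle_O=\langle\delta,(\cS_\cJ-\cT_t)P_\cJ y\rangle_0,\qquad D_t(\cJ)=\|z_t(\cJ)\|_O .
\]
By \eqref{det}, $D_t(\cJ)\preceq r$. On the event of Lemma \ref{lem:trim}, Lemma \ref{lem:chain}(i) gives
\begin{equation}\label{consistent}
\|z_t(\cK)-P_\cK z_t(\cJ)\|_O\preceq r\sqrt{d(\cJ)/n}\le\sqrt{c_r(\cJ)}\qquad(\cK\subset\cJ).
\end{equation}

\begin{lemma}\label{lem:stat}
With probability tending to one, in every run and every round that is reached,
\[
|\widehat D_t(\cJ)-D_t(\cJ)|\preceq\sqrt{c_r(\cJ)}\qquad\text{for all }\cJ\subset\mathbb J .
\]
\end{lemma}

\begin{proof}
Fix a run, a round $t$ and a pair $\cK'\subsetneq\cK$. Put $d=d(\cK\setminus\cK')$ and $x=AL|\cK|$. The map in \eqref{phi} has rank at most $d$ and norm $\preceq1$. It depends only on $I_{\rm pre}$, the training fold, $Q$ and the folds $I_1,\dots,I_{t-1}$. For $t'\in\{0,t\}$, put
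\[
h_{t'}=\frac1N\sum_{i\in I_{t'}}\delta(X_i)\phi(X_i).
\]
Then $h_0=(P_\cK-P_{\cK'})z_t(\cK)$.

\textit{Step 1: noise in the indicators.} Condition on all covariates, the training fold and the earlier folds. On $I_t$, write $U=\delta+\zeta$, where $\zeta$ has independent, bounded, centered coordinates. Let $G$ be the matrix with entries $N^{-1}\langle\phi(X_i),\phi(X_{i'})\rangle_O$, and let $G^\circ$ be its off-diagonal part. The matrix $G$ is positive semidefinite, with rank at most $d$ and norm $\preceq1$. Hence $\|G^\circ\|\preceq1$ and $\|G^\circ\|_F\preceq\sqrt d$. Moreover,
\[
\frac{U^\top G^\circ U}{N}-\|h_t\|_O^2=-\frac1N\sum_iG_{ii}\delta(X_i)^2+\frac2N\zeta^\top G^\circ\delta+\frac1N\zeta^\top G^\circ\zeta .
\]
The first term is $\preceq r^2d/n$ in absolute value. The Euclidean norm of $G^\circ\delta$ is $\preceq\sqrt N\|h_t\|_O+r\sqrt d$. By Hoeffding's inequality and \eqref{hw}, with probability at least $1-4e^{-x}$ the whole expression is, in absolute value,
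\[
\preceq\|h_t\|_O\,\gamma+\gamma^2,\qquad\text{where}\quad \gamma^2=\frac{\sqrt{dx}+x+r^2d}{n}.
\]
For $b,e\ge0$, the inequality $|a-b^2|\le be+e^2$ implies $|\sqrt{a_+}-b|\le2e$. Therefore $|\widehat D_t(\cK',\cK)-\|h_t\|_O|\preceq\gamma$.

\textit{Step 2: changing folds.} Pair the covariates of $I_t$ with those of $I_0$. Swapping the members of any pair preserves the joint law of the variables on which $h_t-h_0$ depends. It also leaves $Q$, and hence $\phi$, unchanged. Thus $h_t-h_0$ has the law of $N^{-1}\sum_i\epsilon_ib_i$, where the $\epsilon_i$ are independent signs and $b_i$ is the difference of $\delta\phi$ within the $i$th pair.

The matrix with entries $N^{-1}\langle b_i,b_{i'}\rangle_O$ has rank at most $d$ and norm $\preceq r^2$. By \eqref{hw}, with probability at least $1-2e^{-x}$,
\[
\|h_t-h_0\|_O^2\preceq r^2(d+x)/n\le\gamma^2 .
\]
By \eqref{union}, the bounds of both steps hold for all pairs and for all $O(\ell)$ combinations of run and round, with probability tending to one.

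\textit{Step 3: summing over groups.} Take $\cK'=\cJ_{[g-1]}$ and $\cK=\cJ_{[g]}$. Suppose the $g$th group has $M$ members, each with $d_j=k$. Earlier groups have at most $M$ members, and there are $O(\ell)$ groups. Hence $d=Mk$ and $x\preceq LM$, so that
\[
\gamma^2\preceq M(\sqrt{kL}+r^2k)/n\le c_r(\cJ).
\]
Together with \eqref{consistent}, this gives
\[
\Big|\widehat D_t(\cJ_{[g-1]},\cJ_{[g]})-\big\|(P_{\cJ_{[g]}}-P_{\cJ_{[g-1]}})z_t(\cJ)\big\|_O\Big|\preceq\sqrt{c_r(\cJ)} .
\]
The projected vectors are orthogonal and sum to $z_t(\cJ)$. The triangle inequality over the $O(\ell)$ groups completes the proof.
\end{proof}

The last lemma explains why a bounded number of rounds suffices. If a round found a large gain, the previous round could have obtained that gain at half the penalty.

\begin{lemma}\label{lem:stop}
On the events of Lemmas \ref{lem:trim} and \ref{lem:stat}, for large $n$, the run with $u=r$ succeeds. For every $\cJ\subset\mathbb J$ and every $y=P_\cJ y$,
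\[
|\langle\delta,(\cS_\cJ-\cT_*)y\rangle_0|\preceq\min\big\{r,\;n^{\eta/2}\sqrt{c_r(\cJ)}\big\}\,\|y\|_O .
\]
\end{lemma}

\begin{proof}
Consider the run with $u=r$, and put $H_t=\widehat D_t(\cJ_t)^2$ and $C_t=c_r(\cJ_t)$. Comparing $\cJ_t$ with the empty set gives
\begin{equation}\label{pay}
2^tn^\eta C_t\le H_t .
\end{equation}
Lemma \ref{lem:stat} yields $H_t\preceq r^2+C_t\le r^2+n^{-\eta}H_t$, so $H_t\preceq r^2$. Since $C_t\ge r^2d(\cJ_t)/n$, it follows that $d(\cJ_t)\preceq n^{1-\eta}$. Each update increases the rank by at most $d(\cJ_t)$, so the rank condition holds if the run stops.

Suppose round $t+1$ is reached. Put $\cJ'=\cJ_t\cup\cJ_{t+1}$ and $z=z_t(\cJ')$. The update can be written as $\cT_{t+1}=\cT_t+(\cS_{\cJ_t}-\cT_t)P_{\cJ_t}$, which gives
\[
z_{t+1}(\cJ_{t+1})=z_t(\cJ_{t+1})-P_{\cJ_{t+1}}z_t(\cJ_t).
\]
By \eqref{consistent}, up to errors of norm $\preceq\sqrt{C_t+C_{t+1}}$, the vectors $z_t(\cJ_t)$ and $z_{t+1}(\cJ_{t+1})$ equal $P_{\cJ_t}z$ and $P_{\cJ_{t+1}}(I-P_{\cJ_t})z$. The squared norms of these last two vectors sum to at most $\|z\|_O^2$. Lemma \ref{lem:stat} and \eqref{pay} therefore give
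\[
\sqrt{H_t+H_{t+1}}\le\widehat D_t(\cJ')+\theta\sqrt{H_t+H_{t+1}}\qquad\text{for some }0\le\theta\preceq n^{-\eta/2}.
\]

On the other hand, $\cJ_t$ was preferred to $\cJ'$ in round $t$. Since costs are additive, \eqref{pay} at round $t+1$ gives
\[
\widehat D_t(\cJ')^2\le H_t+2^tn^\eta C_{t+1}\le H_t+\tfrac12H_{t+1}.
\]
Combining the last two displays yields $(1-2\theta)(H_t+H_{t+1})\le H_t+H_{t+1}/2$. Hence, for large $n$,
\[
H_{t+1}\le n^{-\eta/3}H_t .
\]
We have $H_1\le n$ and $J-1\ge6/\eta$, so $H_J\le1/n$ if round $J$ is reached. A nonempty $\cJ_J$ would have $H_J\ge C_J\ge L/n>1/n$. The run therefore stops and succeeds.

Consequently, the run that defines $\cT_*$ has $u\le r$. In its stopping round $t$, every $\cJ$ satisfies
\[
\widehat D_t(\cJ)^2\le2^tn^\eta c_u(\cJ)\le2^Jn^\eta c_r(\cJ).
\]
Lemma \ref{lem:stat} gives $D_t(\cJ)\preceq n^{\eta/2}\sqrt{c_r(\cJ)}$. Since also $D_t(\cJ)\preceq r$, the claim follows.
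\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt\parsep=0pt}
\item Aronow, P.\ M.\ and Lopatto, P.\ (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
\item Balakrishnan, S., Kennedy, E.\ H.\ and Wasserman, L.\ (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\item Barron, A., Birg\'e, L.\ and Massart, P.\ (1999). Risk bounds for model selection via penalization. \emph{Probability Theory and Related Fields} 113, 301--413.
\item Bonvini, M., Kennedy, E.\ H., Dukes, O.\ and Balakrishnan, S.\ (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.
\item Boucheron, S., Bousquet, O.\ and Lugosi, G.\ (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics} 9, 323--375.
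\item Breunig, C., Liu, R.\ and Yu, Z.\ (2025). Robust semiparametric inference for Bayesian additive regression trees. arXiv:2509.24634.
\item Diakonikolas, I., Kane, D.\ M.\ and Pensia, A.\ (2020). Outlier robust mean estimation with subgaussian rates via stability. \emph{Advances in Neural Information Processing Systems} 33.
\item Gu, Y.\ (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
\item Gu, Y., Yin, Q., Cai, T.\ and Fan, J.\ (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
\item H\'ebert-Johnson, \'U., Kim, M.\ P., Reingold, O.\ and Rothblum, G.\ N.\ (2018). Multicalibration: calibration for the (computationally-identifiable) masses. \emph{International Conference on Machine Learning}.
\item Hirshberg, D.\ A.\ and Wager, S.\ (2021). Augmented minimax linear estimation. \emph{Annals of Statistics} 49, 3206--3227.
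\item Hu, H.\ and Simchi-Levi, D.\ (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
\item Ingster, Y.\ and Lepski, O.\ (2003). Multichannel nonparametric signal detection. \emph{Mathematical Methods of Statistics} 12, 247--275.
\item Jin, J.\ and Syrgkanis, V.\ (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.
\item Liu, L., Mukherjee, R., Newey, W.\ K.\ and Robins, J.\ M.\ (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
\item Liu, L., Wang, X.\ and Wang, Y.\ (2023). Root-$n$ consistent semiparametric learning with high-dimensional nuisance functions under minimal sparsity. arXiv:2305.04174.
\item Mallat, S.\ and Zhang, Z.\ (1993). Matching pursuits with time-frequency dictionaries. \emph{IEEE Transactions on Signal Processing} 41, 3397--3415.
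\item Newey, W.\ K.\ and Robins, J.\ M.\ (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\item Rasines, D.\ G.\ and Young, G.\ A.\ (2023). Splitting strategies for post-selection inference. \emph{Biometrika} 110, 597--614.
\item Robins, J., Li, L., Tchetgen Tchetgen, E.\ and van der Vaart, A.\ (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.
\item Robins, J., Tchetgen Tchetgen, E., Li, L.\ and van der Vaart, A.\ (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3, 1305--1321.
\item Rudelson, M.\ and Vershynin, R.\ (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electronic Communications in Probability} 18, no.\ 82.
\item Steinhardt, J., Charikar, M.\ and Valiant, G.\ (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. \emph{Innovations in Theoretical Computer Science}.
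\item Wang, Y.\ and Shah, R.\ D.\ (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. \emph{Annals of Statistics} 52; arXiv:2011.08661.
\item Zeng, Z., Balakrishnan, S., Han, Y.\ and Kennedy, E.\ H.\ (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
\end{list}

\end{document}
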